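# A Short Proof of Consistency for Change-Point Estimation in High Dimensional Regression Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the sparse group Lasso (SGL) estimator of multiple change-points in high dimensional regression. Zhang, Geng and Lai showed that it misses no change-point, creates no large isolated jump, and estimates the coefficients of long segments consistently. Their argument combines a restricted eigenvalue theorem for Gaussian matrices with a case analysis of the estimated locations. We give a complete proof that neither imports that theorem nor needs the case analysis. Every conclusion is read off from one inequality: if the estimation error is constant on an interval, then its squared norm times the length of the interval is bounded. The only concentration results used are scalar chi-square and Gaussian tail bounds. We recover the original constants for both linear and generalized linear models. The same proof improves the error rate from $s^2\sqrt{\log p/n}$ to $s\sqrt{\log p/n}$, where $n$ is the sample size, $p$ the dimension and $s$ the sparsity.**

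***Index Terms*—Change-point estimation; Consistency; High dimensional regression; Maurey's empirical method; Sparse group Lasso.**

## I. Introduction

When data are collected over a long period, a single regression model may not describe all of them. A common remedy is to let the coefficients change at a few unknown times, and to estimate these times together with the coefficients. Penalizing the differences between consecutive coefficient vectors makes this a convex problem that does not require the number of changes as an input.

Such estimators were first understood in low dimension. Harchaoui and Lévy-Leduc [2] treat changes in a scalar mean, and [3] applies the SGL penalty of [4] to regression with a fixed number of features. Zhang, Geng and Lai [1] cover the high dimensional case. Their main result is the set of six consistency statements in [1, Propositions 1–6].

The proof in [1] has two substantial components. One is the restricted eigenvalue theorem of Raskutti, Wainwright and Yu [5], which rests on Gordon's comparison inequality, Gaussian concentration of measure and a peeling argument. The other is an argument by contradiction in the style of [2]. It splits into events according to the positions of the estimated change-points and bounds the objective function on each event. It has to be adapted to each statement and is given in [1] only in outline.

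In this paper, we prove all six statements from first principles. Optimality of the estimator bounds the prediction error and the $\ell_1$ norm of the coefficient error. A union bound over a finite set, followed by one variance computation, turns these two bounds into

$$|I|\,\|d\|_2^2\le B\quad\text{whenever the error equals } d \text{ throughout an interval } I,$$

with an explicit $B$. Hence the error cannot make a large jump between two long constant stretches. A missed true change-point would produce such a jump, and so would an isolated false one. The remaining statements follow by counting and by dividing by $|I|$. For generalized linear models (GLM), only one factor in the first step changes.

Our argument borrows from several sources. Lemma 1 is the usual basic inequality for the Lasso [6], and a version of it appears in [1]. Lemma 2 is an inequality of the type proved in [5]. Its interval-wise form is an assumption in [7], where it is justified by appeal to [5]. We prove it by Maurey's empirical method [8], following Oliveira [9, Lemma 5.1] and Lecué and Mendelson [10, Lemma 2.7]. Lin, Sharpnack, Rinaldo and Tibshirani [11, Theorem 8] observed that a small total squared error forces an estimated change-point near each true one. Entrywise control of sample covariance matrices, as in [12], [13], is another elementary tool, but it leaves a term of order $s^2\sqrt{\log p/n}$. Other estimators achieve faster localization rates [7]; our subject is the estimator of [1].

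The present proof differs from these works in three ways. First, [9] and [10] begin with a lower bound over all sparse vectors, obtained by PAC-Bayesian and VC arguments respectively. We omit that stage, since Maurey's random vector takes only finitely many values. Second, unlike [11], we need no bound on the total squared error, since one interval at a time is enough. Third, unlike [1], we use the objective function only once and never enumerate configurations of change-points.

Section II sets up the model. Section III states the results, Section IV carries them over to GLM, and Section V concludes. The appendices contain all proofs.

## II. Model

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $[a,b)=\{a,\dots,b-1\}$. An interval $I$ is a nonempty set of consecutive integers in $[n]$, and $|I|$ is its cardinality. The standard basis of $\mathbb R^p$ is $e_1,\dots,e_p$. Logarithms are natural, and $n,p\ge2$.

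### B. Problem Formulation

The observations satisfy

$$y_t=x_t^T\beta_t^*+\epsilon_t,\qquad t\in[n], \tag{1}$$

where the $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the $x_t\in\mathbb R^p$. There are $K^*\ge1$ change-points, $1=t_0^*<t_1^*<\dots<t_{K^*+1}^*=n+1$, and $\beta_t^*=\alpha_k^*$ on $[t_{k-1}^*,t_k^*)$. Each $\alpha_k^*$ has at most $s$ nonzero entries.

We parametrize a coefficient sequence by its increments $\theta=(\theta_1,\dots,\theta_n)$, so that $\beta_t=\theta_1+\dots+\theta_t$. For $\lambda_n>0$ and $\gamma\in(0,1)$, let $\hat\theta$ be any minimizer of $\mathcal L+\lambda_n\mathcal R$, where

$$\mathcal L(\theta)=\frac1n\sum_{t=1}^n(y_t-x_t^T\beta_t)^2,\qquad \mathcal R(\theta)=\gamma\sum_{t=1}^n\|\theta_t\|_2+(1-\gamma)\|\theta\|_1. \tag{2}$$

The estimated change-points $\hat t_1<\dots<\hat t_{\hat K}$ are the times $t\ge2$ with $\hat\theta_t\ne0$. We set $\hat t_0=1$ and $\hat t_{\hat K+1}=n+1$, and denote by $\hat\alpha_i$ the value of $\hat\beta_t$ on $[\hat t_{i-1},\hat t_i)$. We abbreviate

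$$d_t=\hat\beta_t-\beta_t^*,\qquad R=\mathcal R(\theta^*),\qquad r=\log(2np).$$

The matrix with rows $x_t^T$, $t\in I$, is denoted by $X_I$.

### C. Assumptions on Data

We use the design assumptions of [1], in which $l$, $L$ and $\rho_c$ are positive constants.

**A1.** The $x_t$ are i.i.d. $\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[l,L]$.

**A2.** $\rho:=\max_j\Sigma_{jj}\le\rho_c$.

Note that $l\le\rho\le L$. Since $L$ is only an upper bound, we take $L\ge1$; Remark 2 discusses this normalization. The smallest spacing and the smallest jump are

$$I_{\min}=\min_{0\le k\le K^*}(t_{k+1}^*-t_k^*),\qquad J_{\min}=\min_{k\in[K^*]}\|\alpha_{k+1}^*-\alpha_k^*\|_2 .$$

All results remain valid if $J_{\min}$ is replaced by a smaller positive number.

## III. Consistency

### A. Preliminary

Let $\mathcal R^*(v)=\sup\{\langle v,\theta\rangle:\mathcal R(\theta)\le1\}$ be the dual norm. As in [1], the penalty must dominate the noise:

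$$\lambda_n\ge2\mathcal R^*(\nabla\mathcal L(\theta^*)). \tag{3}$$

The first lemma is deterministic. The second concerns the design alone.

**Lemma 1.** *If (3) holds, then*

$$\sum_{t=1}^n(x_t^Td_t)^2\le2n\lambda_nR,\qquad \max_t\|d_t\|_1\le\frac{4R}{1-\gamma}. \tag{4}$$

*Proof:* See Appendix A-A.

**Lemma 2.** *Assume A1. For each interval $I$, the statement*

$$l\,|I|\,\|u\|_2^2\le4\|X_Iu\|_2^2+144\rho r\|u\|_1^2\quad\text{for all }u\in\mathbb R^p \tag{5}$$

*always holds if $|I|<16r$, and otherwise fails with probability at most $2n^{-2}e^{-|I|/8}$.*

*Proof:* See Appendix A-B.

Let $\mathcal E$ be the event that (5) holds for every interval. Fewer than $n^2/2$ intervals have more than one point, so

$$\mathbb P(\mathcal E)\ge1-e^{-2r}=1-(2np)^{-2}.$$

On $\mathcal E$, we may apply (5) to intervals that depend on the data.

### B. Results for General Models

Define

$$B=\frac8l\left(n\lambda_nR+\frac{288\,\rho\,rR^2}{(1-\gamma)^2}\right). \tag{6}$$

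Suppose that $\mathcal E$ and (3) hold. If $d_t=d$ throughout $I$, then $\|X_Id\|_2^2$ is part of the sum in (4). Substituting (4) into (5) therefore gives

$$|I|\,\|d\|_2^2\le B\quad\text{whenever } d_t=d \text{ for all }t\in I. \tag{7}$$

This is the only property of the estimator used below.

**Proposition 1.** *Assume A1 and let $4B/J_{\min}^2\le h<I_{\min}/2$. If $\mathcal E$ and (3) hold, then:*

*(a) Each true change-point has an estimated change-point within distance $h$.*

*(b) If $\|\hat\alpha_{j+1}-\hat\alpha_j\|_2\ge J_{\min}$, then $\hat t_j$ is within distance $h$ of $\hat t_{j-1}$, of $\hat t_{j+1}$, or of some $t_k^*$.*

*(c) $\hat K\ge K^*$. If $\hat K=K^*$, then for all $k\in[K^*+1]$,*

$$|\hat t_k-t_k^*|\le h,\qquad \|\hat\alpha_k-\alpha_k^*\|_2^2\le\frac{B}{I_{\min}-2h}.$$

*(d) If $[\hat t_{i-1},\hat t_i)\subseteq[t_{k-1}^*,t_k^*)$, then $\|\hat\alpha_i-\alpha_k^*\|_2^2\le B/(\hat t_i-\hat t_{i-1})$.*

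*Proof:* See Appendix B-A.

The main result of [1] follows by comparing constants. It is expressed through

$$a_n=\frac{\sqrt L\,\rho R^2}{(1-\gamma)^2}\sqrt{\frac{\log p}{n}},\qquad \delta_n=\frac{64}{lJ_{\min}^2}\,(72a_n+2\lambda_nR). \tag{8}$$

Its hypothesis on $\lambda_n$, namely [1, (17)], amounts to (3) together with $2n\delta_n<I_{\min}$. The additional growth assumption B1 of [1] is not needed.

**Proposition 2** ([1, Propositions 1–6])**.** *Assume A1–A2 and $2n\delta_n<I_{\min}$, and let $n$ exceed an absolute constant. If $\mathcal E$ and (3) hold, then:*

1. *If $\hat K=K^*$, then $\max_k|\hat t_k-t_k^*|\le n\delta_n$.*

2. *If $\hat K=K^*$, then for all $k\in[K^*+1]$,*
$$\|\hat\alpha_k-\alpha_k^*\|_2^2\le\frac{32n\,(36a_n+2\lambda_nR)}{l\,(I_{\min}-2n\delta_n)}.$$

3. *$\hat K\ge K^*$.*

4. *Each true change-point has an estimated change-point within distance $n\delta_n$.*

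5. *No estimated change-point is isolated. That is, no $\hat t_j$ with $\|\hat\alpha_{j+1}-\hat\alpha_j\|_2>J_{\min}$ is at distance at least $n\delta_n$ from $\hat t_{j-1}$, from $\hat t_{j+1}$ and from every $t_k^*$.*

6. *If $[\hat t_{i-1},\hat t_i)\subseteq[t_{k-1}^*,t_k^*)$ and $\hat t_i-\hat t_{i-1}>I_{\min}/10$, then*
$$\|\hat\alpha_i-\alpha_k^*\|_2^2\le\frac{320n\,(36a_n+2\lambda_nR)}{l\,I_{\min}}.$$

*Moreover, for nonrandom $\lambda_n$, the probability that (3) holds and one of these statements fails is at most $e^{-n\delta_n/40}$.*

*Proof:* See Appendix B-B.

**Remark 1.** In [1], the exceptional event for the design appears in the proofs but not in the statements. It cannot be dropped. With positive probability, all $x_t$ are so small that (3) holds and $\hat\theta=0$.

**Remark 2.** We read the prefactor in [1, (16)] as $64/(lJ_{\min}^2)$, which is the normalization that [1, Lemma 2] produces.

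The factor $\sqrt L\,\rho$ in (8) is inherited from [5], where $\rho(\Sigma)$ denotes the largest standard deviation rather than the largest variance. With that convention, the factor is $\sqrt{L\rho}$ in our notation. Our proof uses $L$ only as a number that is at least $1$. Replacing it by $L/\rho\ge1$ thus proves that version for every $L>0$. Appendix B-B also covers (8) as written with $L<1$, for large $n$, provided $\log p=o(n)$. This proviso is necessary for $\delta_n\to0$.

### C. Simplified Results with Knowledge of Model Details

To obtain rates, we fix $\sigma$ and $\gamma$ and add the following assumption.

**A3.** $I_{\min}=\Theta(n)$, $J_{\min}=\Omega(1)$, $R=O(s)$, $\log n=O(\log p)$, and $s\sqrt{\log p/n}\to0$.

This is weaker than the setting of [1], where $p$ is at least of order $n$ and $s^2\sqrt{\log p/n}\to0$. We use the weight chosen in the proof of [1, Lemma 6]:

$$\lambda_n=\frac{8\sigma\sqrt{5\rho_c}}{1-\gamma}\sqrt{\frac{\log(np)}{n}}. \tag{9}$$

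**Proposition 3.** *Assume A1–A3 and (9). Then $B/n=O(s\sqrt{\log p/n})$. For large $n$, with probability at least $1-\frac2{np}-pe^{-n}$, conclusions (a)–(d) of Proposition 1 hold with*

$$\frac hn=O\left(s\sqrt{\frac{\log p}{n}}\right).$$

*Proof:* See Appendix C.

This contains [1, Remarks 1–5], with $s$ in place of $s^2$ in both the relative location error and the squared coefficient error.

## IV. Generalized Linear Models

Let $\Phi$ be twice differentiable with $\Phi''>0$. The GLM estimator of [1] keeps the penalty in (2) and uses the loss

$$\mathcal L(\theta)=\frac1n\sum_{t=1}^n\big(\Phi(x_t^T\beta_t)-y_t\,x_t^T\beta_t\big).$$

By Taylor's theorem, there are $\zeta_t$ between $x_t^T\beta_t^*$ and $x_t^T\hat\beta_t$ such that

$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)-\langle\nabla\mathcal L(\theta^*),\hat\theta-\theta^*\rangle=\frac1{2n}\sum_{t=1}^n\Phi''(\zeta_t)(x_t^Td_t)^2. \tag{10}$$

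Following [1, Appendix D], put $\mu=\min_t\Phi''(\zeta_t)$. This quantity depends on the data, which is harmless because our argument is deterministic on $\mathcal E$. Keeping the factor $l$ as in Remark 2, define

$$G_n=\frac{72\mu a_n+6\lambda_nR}{\mu l},\qquad \delta_n=\frac{64G_n}{J_{\min}^2}.$$

**Proposition 4** ([1, Propositions 7–12])**.** *Assume A1–A2 and let $n$ exceed an absolute constant. If $\mathcal E$, (3) and $2n\delta_n<I_{\min}$ hold, then statements 1–6 of Proposition 2 hold for the GLM estimator with this $\delta_n$. The bounds in statements 2 and 6 become, respectively,*

$$\frac{32nG_n}{I_{\min}-2n\delta_n}\qquad\text{and}\qquad\frac{80nG_n}{I_{\min}}.$$

*Proof:* See Appendix D.

## V. Conclusion

We have reduced the consistency theory of the SGL change-point estimator to inequality (7), and have proved that inequality by elementary means. The argument treats linear models and GLM together, places no separate restriction on the number of change-points, and improves the dependence on the sparsity from quadratic to linear.

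## Appendix A: Proof of Supporting Lemmas in Section III-A

### A. Proof of Lemma 1

Let $\Delta=\hat\theta-\theta^*$ and $Q=\frac1n\sum_t(x_t^Td_t)^2$. Expanding the square and using (3),

$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)=Q+\langle\nabla\mathcal L(\theta^*),\Delta\rangle\ge Q-\tfrac{\lambda_n}2\mathcal R(\Delta).$$

By optimality and the triangle inequality, the left side is at most $\lambda_n(R-\mathcal R(\hat\theta))\le\lambda_n(2R-\mathcal R(\Delta))$. Hence

$$Q+\tfrac{\lambda_n}2\mathcal R(\Delta)\le2\lambda_nR.$$

Both claims follow, because $\|d_t\|_1\le\|\Delta\|_1\le\mathcal R(\Delta)/(1-\gamma)$. ∎

### B. Proof of Lemma 2

We use the Chernoff bound for a chi-square variable. It states that $\mathbb P(\chi_m^2\le am)$ for $0<a<1$, and $\mathbb P(\chi_m^2\ge am)$ for $a>1$, are at most $(ae^{1-a})^{m/2}$. This is below $e^{-m/4}$ for $a=1/4$ and for $a=3$, and below $e^{-m}$ for $a=5$.

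Let $m=|I|$. If $m<16r$, then (5) follows from $l\le\rho$ and $\|u\|_2\le\|u\|_1$. Otherwise put $q=\lfloor m/(8r)\rfloor\ge2$. Let $W$ be the set of averages of $q$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed. Then

$$|W|\le(2p)^q=n^{-q}e^{qr}\le n^{-2}e^{m/8}.$$

For fixed $w$, the variable $\|X_Iw\|_2^2$ is distributed as $(w^T\Sigma w)\chi_m^2$. So, outside an event of probability at most $((2p)^q+p)e^{-m/4}\le2n^{-2}e^{-m/8}$,

$$lm\|w\|_2^2\le4\|X_Iw\|_2^2\ \ \text{for all } w\in W,\qquad \|X_Ie_j\|_2^2\le3m\rho\ \ \text{for all } j\in[p]. \tag{11}$$

Fix a design satisfying (11). By homogeneity it suffices to prove (5) when $\|u\|_1=1$. Let $z$ equal $\operatorname{sign}(u_j)e_j$ with probability $|u_j|$, and let $w\in W$ be the average of $q$ independent copies of $z$. Taking expectations over these copies only, we have $\mathbb Ew=u$ and

$$\mathbb E\|X_Iw\|_2^2=\|X_Iu\|_2^2+\frac{\mathbb E\|X_Iz\|_2^2-\|X_Iu\|_2^2}{q}\le\|X_Iu\|_2^2+\frac{3m\rho}{q}.$$

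By Jensen's inequality and (11),

$$lm\|u\|_2^2\le lm\,\mathbb E\|w\|_2^2\le4\,\mathbb E\|X_Iw\|_2^2\le4\|X_Iu\|_2^2+\frac{12m\rho}{q}.$$

Finally, $m<8r(q+1)\le12rq$, which gives (5). ∎

## Appendix B: Proof for Consistency Results in Section III-B

### A. Proof of Proposition 1

Let $m=\lfloor h\rfloor+1$, so that $h<m\le I_{\min}$. There is no window $[t-m,t+m)\subseteq[n]$ such that

$$\text{the error is constant on }[t-m,t)\text{ and on }[t,t+m),\quad\text{and}\quad\|d_t-d_{t-1}\|_2\ge J_{\min}. \tag{12}$$

Indeed, one of the two constant values would have norm at least $J_{\min}/2$, and (7) would give $m\le4B/J_{\min}^2\le h$.

(a) Suppose that no estimated change-point is within distance $h$ of $t=t_k^*$, where $k\in[K^*]$. Then $\hat\beta$ is constant on $[t-m,t+m)$. On the other hand, $\beta^*$ is constant on each half and jumps by at least $J_{\min}$ at $t$. This is (12), a contradiction.

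(b) If the claim fails at $t=\hat t_j$, then (12) holds in the same way, with the roles of $\hat\beta$ and $\beta^*$ exchanged.

(c) The $K^*$ neighborhoods in (a) are disjoint because $2h<I_{\min}$. Hence $\hat K\ge K^*$. If equality holds, each neighborhood contains exactly one estimated change-point, so $|\hat t_k-t_k^*|\le h$. The $k$th true and $k$th estimated intervals then share at least $I_{\min}-2h$ points. Apply (7) to their intersection.

(d) Apply (7) to $[\hat t_{i-1},\hat t_i)$. ∎

### B. Proof of Proposition 2

Since $R\ge J_{\min}$ and $\rho\ge l$, we have

$$\tfrac12>\delta_n\ge4608\sqrt{L\log p/n}.$$

As $L\ge1$, this implies $\log p\le Ln/64$, that is, $8\log p\le\sqrt{Ln\log p}$. (For a fixed $L<1$, the same holds for large $n$ if $\log p=o(n)$.) For large $n$ we also have $8\log(2n)\le\sqrt{Ln\log p}$. Adding these two inequalities gives

$$4r\le\sqrt{Ln\log p}. \tag{13}$$

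By (6), (8) and (13),

$$B\le\frac{8n}{l}(72a_n+\lambda_nR).$$

Consequently

$$\frac{4B}{J_{\min}^2}\le\frac{n\delta_n}2,\qquad B\le\frac{32n}{l}(36a_n+2\lambda_nR).$$

Apply Proposition 1 with $h=n\delta_n/2$. Part (c) gives statements 1–3, and parts (a), (b) and (d) give statements 4, 5 and 6.

This derivation used (5) only on intervals of length $\lfloor h\rfloor+1$, at least $I_{\min}-2h$, or more than $I_{\min}/10$. All these lengths exceed $n\delta_n/5$. By Lemma 2 and a union bound, (5) fails on some interval longer than $n\delta_n/5$ with probability at most $e^{-n\delta_n/40}$. ∎

## Appendix C: Proof for Simplified Results in Section III-C

The entries of $\nabla\mathcal L(\theta^*)$ are $-\frac2nS_{i,j}$, where $S_{i,j}=\sum_{t\ge i}x_{t,j}\epsilon_t$ for $i\in[n]$ and $j\in[p]$. From $\mathcal R\ge(1-\gamma)\|\cdot\|_1$ we get $\mathcal R^*\le\|\cdot\|_\infty/(1-\gamma)$. With the choice (9), condition (3) therefore holds if

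$$\max_{i,j}|S_{i,j}|\le2\sigma\sqrt{5\rho_c\,n\log(np)}. \tag{14}$$

By the Chernoff bound with $a=5$, we have $\max_j\sum_tx_{t,j}^2\le5\rho_cn$ outside an event of probability at most $pe^{-n}$. Given such a design, each $S_{i,j}$ is a centered Gaussian with variance at most $5\sigma^2\rho_cn$. A standard Gaussian $g$ satisfies $\mathbb P(|g|>v)\le e^{-v^2/2}$ for $v\ge0$. Thus (14) fails with conditional probability at most $np\cdot(np)^{-2}$.

It follows that $\mathcal E$ and (3) hold together with probability at least $1-\frac2{np}-pe^{-n}$.

Put $\eta=s\sqrt{\log p/n}$. By (6), (9) and A3, $B/n=O(\eta+\eta^2)=O(\eta)$. Then $h=4B/J_{\min}^2=O(n\eta)$ is less than $I_{\min}/2$ for large $n$, and Proposition 1 applies. ∎

## Appendix D: Proof for Results on GLM in Section IV

Repeat the proof of Lemma 1 with $Q$ equal to the right side of (10), which is at least $\frac{\mu}{2n}\sum_t(x_t^Td_t)^2$. This gives (4) with $2\lambda_n/\mu$ in place of $\lambda_n$. Hence (7) and Proposition 1 hold with the same substitution in $B$.

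The new $\delta_n$ is still at least $4608\sqrt{L\log p/n}$, so (13) remains valid. Therefore

$$B\le\frac{8n}{l}\left(72a_n+\frac{2\lambda_nR}{\mu}\right)\le8nG_n,\qquad \frac{4B}{J_{\min}^2}\le\frac{n\delta_n}{2}.$$

Proposition 1 with $h=n\delta_n/2$ gives all six statements. ∎

## References

[1] B. Zhang, J. Geng, and L. Lai, "Change-point estimation in high dimensional regression models," manuscript.

[2] Z. Harchaoui and C. Lévy-Leduc, "Multiple change-point estimation with a total variation penalty," *J. Amer. Statist. Assoc.*, vol. 105, pp. 1480–1493, 2010.

[3] B. Zhang, J. Geng, and L. Lai, "Multiple change-points estimation in linear regression models via sparse group Lasso," *IEEE Trans. Signal Process.*, vol. 63, pp. 2209–2224, 2015.

[4] N. Simon, J. Friedman, T. Hastie, and R. Tibshirani, "A sparse-group Lasso," *J. Comput. Graph. Statist.*, vol. 22, pp. 231–245, 2013.

[5] G. Raskutti, M. J. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *J. Mach. Learn. Res.*, vol. 11, pp. 2241–2259, 2010.

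[6] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data*. Springer, 2011.

[7] D. Wang, K. Lin, and R. Willett, "Statistically and computationally efficient change point localization in regression settings," arXiv:1906.11364, 2019 (later versions with Z. Zhao).

[8] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[9] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903, 2013.

[10] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," arXiv:1401.2188, 2014.

[11] K. Lin, J. Sharpnack, A. Rinaldo, and R. J. Tibshirani, "Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates," arXiv:1606.06746, 2016.

[12] S. Chatterjee, "Assumptionless consistency of the Lasso," arXiv:1303.5817, 2013.

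[13] F. Leonardi and P. Bühlmann, "Computationally efficient change point detection for high-dimensional regression," arXiv:1601.03704, 2016.
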